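\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{From a small perturbation of the first companion form to a perturbation of the matrix polynomial in one step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the first companion form of a matrix polynomial of grade $d\ge2$ is perturbed by a pencil of Frobenius norm $\eps$. Dmytryshyn obtained the corresponding perturbation of the polynomial, and the transformation matrices, as limits of an iteration, under a condition involving all the iterates. We show that for $\eps<1/(2d)$ such a perturbation and such matrices are given exactly by the solution of one linear equation. The proof needs only telescoping sums and a Neumann series. We also give a short proof of the three theorems on the original iteration, assuming that its linear systems are solvable and that the constants bound the solutions of the systems actually solved. Examples show that both provisos are needed.
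\end{abstract}

\section{Introduction}

Polynomial eigenvalue problems are commonly treated by turning them into problems for matrix pencils. For a \emph{matrix polynomial} of \emph{grade} $d$,
\[
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad A_i\in\mathbb C^{m\times n},
\]
the standard choice of pencil is the \emph{first companion form}
\begin{equation}\label{comp}
\cC_P=\begin{bmatrix}
\lambda A_d+A_{d-1}&A_{d-2}&\dots&A_0\\
-I_n&\lambda I_n&&\\
&\ddots&\ddots&\\
&&-I_n&\lambda I_n
\end{bmatrix},
\end{equation}
which determines the elementary divisors and the minimal indices of $P$. Adding an arbitrary pencil $\cE$ destroys the pattern in \eqref{comp}. To interpret $\cE$ in terms of $P$, one looks for a polynomial $E$ of grade $d$ and nonsingular matrices $U,V$ such that
\begin{equation}\label{goal}
U(\cC_P+\cE)V=\cC_{P+E}.
\end{equation}

The main result of Dmytryshyn \cite[Theorems 3.1--3.3]{Dm20} is a construction of $E$, $U$ and $V$, with a bound on $E$. It solves an infinite sequence of coupled Sylvester equations and yields $U$ and $V$ as infinite products. Its hypothesis is $\alpha\|\cE\|<1$, where $\alpha$ is a supremum over all the iterates and is assumed to be finite. A variant for monic polynomials appears in \cite{Dm23}.

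In this paper we solve \eqref{goal} without iterating. If $U$ is moved to the right-hand side and its first block column is taken to be that of the identity, then \eqref{goal} becomes \emph{linear} in the remaining unknowns. Theorems \ref{th1}--\ref{th3} show that, for every $P$ and every $\cE$ with $\|\cE\|<1/(2d)$, the linear problem gives a solution of \eqref{goal} with
\begin{equation}\label{main}
\|E\|\le2\sqrt2\,(1+d\|P\|)\,\|\cE\|.
\end{equation}
The proof involves no condition numbers, infinite products, minimal bases or canonical forms.

In Section \ref{seciter} we also prove the three theorems of \cite{Dm20} for the iteration itself, and we show that their hypotheses hold for all sufficiently small $\cE$. Here one qualification is necessary. The proofs in \cite{Dm20} take for granted that the Sylvester systems are solvable, and they estimate the solutions through the matrix of a larger system. We obtain the printed constants whenever these two steps are valid, and corrected constants whenever the systems are solvable. Without a correction, the printed bound on $E$ is false (Example \ref{ex2}).

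The existence of a solution of \eqref{goal} is known. It goes back to the first-order analysis of Van Dooren and Dewilde \cite{VD83}, and sums along diagonals like ours occur in the first-order formulas of Edelman and Murakami \cite{EM95}. Closest to our argument is the work of Dopico, Lawrence, P\'erez and Van Dooren \cite{DLPV18}, see also \cite{VD18}. They obtain a minimal basis dual to the perturbed lower block rows from a linear system, and multiply the first block row by it to get $P+E$. We borrow this idea. In \cite{DLPV18} strict equivalence is then deduced from the theory of strong linearizations and minimal indices, which does not produce $U$ and $V$. Here the coefficients of the dual basis serve as the matrix $V$, and a division with remainder gives $U^{-1}$. Strict equivalences that restore perturbed Kronecker blocks are also used, for rational matrices, in \cite{DQV23}.

\section{Perturbations of a polynomial and of its companion form}

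We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For matrix polynomials, including pencils, $\|P\|^2=\sum_i\|A_i\|^2$. The inequality $\|AB\|\le\|A\|\|B\|$ holds when one of the two factors is constant.

For $d=1$ one can take $E=\cE$, so let $d\ge2$ and $k=n(d-1)$. Separate the first $m$ rows from the last $k$ rows:
\[
\cC_P=\begin{bmatrix}R_P\\K\end{bmatrix},\qquad
\cE=\begin{bmatrix}\cF\\\cG\end{bmatrix},\qquad
K=\lambda\,[\,0\ \ I_k\,]-[\,I_k\ \ 0\,].
\]
We use the notation $R_Q$ for any polynomial $Q$ of grade $d$ with $n$ columns. The pencils $R_Q$ are exactly the pencils with $nd$ columns in which $\lambda$ occurs only in the first $n$ columns. With $\Lambda=[\,\lambda^{d-1}I_n\ \dots\ \lambda I_n\ \ I_n\,]^T$ we have
\begin{equation}\label{basic}
R_Q\Lambda=Q,\qquad K\Lambda=0,\qquad \|R_Q\|=\|Q\|.
\end{equation}

Following \cite{Dm20}, we call the perturbations $\cC_{P+E}-\cC_P=\left[\begin{smallmatrix}R_E\\0\end{smallmatrix}\right]$ \emph{structured}. The \emph{unstructured part} $\cE^u$ of $\cE$ is obtained by setting to zero the coefficient blocks that a structured perturbation may occupy.

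The existence theorem of \cite{DLPV18}, in the form quoted in \cite[Theorem 2.1]{Dm20}, gives \eqref{goal} with $\|E\|\le4d(1+\|P\|)\|\cE\|$ when $\|\cE\|<\pi/(12d^{3/2})$. We do not use it. It follows from \eqref{main}, which has a larger radius and a smaller bound.

\section{Reduction algorithm}

We look for $V=I+X$ and $U^{-1}=I+[\,0\ \ Y\,]$, where $Y$ has $k$ columns. Then \eqref{goal} reads
\[
(\cC_P+\cE)(I+X)=\cC_{P+E}+YK,
\]
and no two unknowns are multiplied. Multiplication by $\Lambda$ removes $Y$, after which the last $k$ rows form an equation for $X$ alone:
\begin{equation}\label{null}
KX\Lambda+\cG(I+X)\Lambda=0.
\end{equation}

To solve \eqref{null} we use an explicit right inverse $\Phi$ of the map $X\mapsto KX\Lambda$. Let $G$ be a $k\times n$ polynomial of grade $d$. Write its $i$th $n\times n$ block, $1\le i\le d-1$, as $\sum_{j=0}^dG_{ij}\lambda^{d-j}$, and put $G_{ij}=0$ for all other pairs $(i,j)$. Then $\Phi(G)$ is the block matrix $[X_{ij}]_{i,j=1}^d$ with
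\begin{equation}\label{phi}
X_{ij}=\sum_{s\ge1}G_{i-s,\,j-s}\quad(i\ge j),\qquad
X_{ij}=-\sum_{s\ge0}G_{i+s,\,j+s}\quad(i<j).
\end{equation}
For a pencil $Z$ with $nd$ columns, let $Z^\flat$ be the matrix formed by the last $k$ columns of the coefficient of $\lambda$ in $Z$.

\begin{algorithm}\label{alg}\leavevmode
\begin{itemize}
\item[] Input: $P$ and a perturbation $\cE$ of $\cC_P$ with $\|\cE\|<1/(2d)$.
\item[] Computation:
\begin{itemize}
\item find $X$ from the linear equation
\begin{equation}\label{lin}
X+\Phi(\cG X\Lambda)=-\Phi(\cG\Lambda);
\end{equation}
\item set $V:=I+X$ and $Z:=(\cC_P+\cE)V-\cC_P=\cC_PX+\cE V$;
\item let $E$ be the first $m$ rows of $Z\Lambda$, and set $S:=I+[\,0\ \ Z^\flat\,]$.
\end{itemize}
\item[] Output: $E$, $U:=S^{-1}$ and $V$.
\end{itemize}
\end{algorithm}

Sections \ref{sec1}--\ref{sec3} justify the algorithm. Throughout, $\eps=\|\cE\|$.

\subsection{Removing the unstructured part}\label{sec1}

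\begin{lemma}\label{lem}
Let $Z$ be a pencil with $nd$ columns and let $G$ be a $k\times n$ polynomial of grade $d$. Then
\begin{itemize}
\item[\rm(a)] $Z=R_{Z\Lambda}+Z^\flat K$ and $\|Z\Lambda\|\le\sqrt2\,\|Z\|$;
\item[\rm(b)] $K\Phi(G)\Lambda=G$ and $\|\Phi(G)\|\le\frac d{\sqrt2}\|G\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In $Z-Z^\flat K$ the variable $\lambda$ occurs only in the first $n$ columns. So this pencil is $R_Q$ for some $Q$, and $Q=Z\Lambda$ by \eqref{basic}. Every coefficient of $Z\Lambda$ is a sum of at most two coefficient blocks of $Z$, and no block is used twice. This gives the inequality.

(b) Let $X=\Phi(G)$. The coefficient of $\lambda^{d-j}$ in the $i$th block of $KX\Lambda$ is $X_{i+1,j+1}-X_{ij}$, where $X_{i0}=X_{i+1,d+1}=0$. These boundary values agree with \eqref{phi}, so the difference telescopes to $G_{ij}$.

The sum defining $X_{ij}$ has $\min\{i-1,j\}$ terms if $i\ge j$, and $d+1-j$ terms if $i<j$. Along a diagonal $i-j=c$ these numbers are distinct and at most $d-1$. By the Cauchy--Schwarz inequality,
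\[
\sum_{i-j=c}\|X_{ij}\|^2\le\bigl(1+2+\dots+(d-1)\bigr)\sum_{i-j=c}\|G_{ij}\|^2
\le\frac{d^2}2\sum_{i-j=c}\|G_{ij}\|^2 .
\]
Now sum over $c$.
\end{proof}

\begin{theorem}\label{th1}
If $d\eps<1$, then \eqref{lin} has a unique solution, $\|X\|\le d\eps/(1-d\eps)$, and
\begin{equation}\label{ident}
(\cC_P+\cE)V=S\,\cC_{P+E}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem}, $\|\Phi(\cG X\Lambda)\|\le d\eps\|X\|$ for all $X$, and $\|\Phi(\cG\Lambda)\|\le d\eps$. The Neumann series gives the unique solution and the bound on it.

Multiplying \eqref{lin} by $K$ on the left and by $\Lambda$ on the right gives \eqref{null}, which says that the last $k$ rows of $Z\Lambda$ vanish. Hence $Z=\left[\begin{smallmatrix}R_E\\0\end{smallmatrix}\right]+Z^\flat K$ by Lemma \ref{lem}(a), and
\[
(\cC_P+\cE)V=\cC_P+Z=\cC_{P+E}+Z^\flat K=S\,\cC_{P+E}.\qedhere
\]
\end{proof}

\subsection{Size of the structured perturbation}\label{sec2}

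\begin{theorem}\label{th2}
If $d\eps<1$, then $\displaystyle\|E\|\le\frac{\sqrt2\,(1+d\|P\|)\,\eps}{1-d\eps}$.
\end{theorem}

\begin{proof}
We have $E=(R_PX+\cF V)\Lambda$, where $\|R_PX\|\le\|P\|\,d\eps/(1-d\eps)$ and $\|\cF V\|\le\eps(1+\|X\|)\le\eps/(1-d\eps)$. Apply Lemma \ref{lem}(a).
\end{proof}

\subsection{The transformation matrices}\label{sec3}

\begin{theorem}\label{th3}
If $\eps<1/(2d)$, then $V$ and $S$ are nonsingular, so the output of Algorithm \ref{alg} satisfies \eqref{goal} and \eqref{main}. Moreover,
\[
\|V-I\|\le2d\eps,\qquad \|U^{-1}-I\|\le2\bigl(1+d\max\{1,\|A_d\|\}\bigr)\eps .
\]
\end{theorem}

\begin{proof}
Since $\|X\|\le2d\eps<1$, the matrix $V$ is nonsingular. By construction $S=\left[\begin{smallmatrix}I_m&*\\0&S_2\end{smallmatrix}\right]$. At $\lambda=0$ the last $k$ rows of \eqref{ident} read
\[
\bigl(\cG(0)-[\,I_k\ \ 0\,]\bigr)V=-[\,S_2\ \ 0\,].
\]
The left-hand side has rank $k$ because $\|\cG(0)\|<1$. Thus $S_2$ and $S$ are nonsingular. Finally, $\|S-I\|=\|Z^\flat\|\le\|\diag(A_d,I_k)\|_2\|X\|+\eps(1+\|X\|)$.
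\end{proof}

This completes the proof of the main result.

\begin{remark}[Large perturbations]
The proof of \eqref{ident} uses only that $X$ solves \eqref{lin}. By Cramer's rule, there is a polynomial $f$ in the entries of $\cG$, with $f(0)\ne0$, such that $f(\cG)\neq0$ exactly when \eqref{lin} is uniquely solvable and $V$ and $S$ are nonsingular. Hence the same computation solves \eqref{goal} for almost every $\cE$ of any size, although without the bounds.

If $\cC_P+\cE$ is strictly equivalent to some $\cC_{P+E}$, then $f$ does not vanish identically on its strict equivalence class. The computation therefore succeeds on $M(\cC_P+\cE)N$ for almost all square matrices $M,N$.
\end{remark}

\subsection{The iterative reduction}\label{seciter}

The algorithm of \cite{Dm20} starts from $\cE_1=\cE$. Given $L_i=\cC_P+\cE_i$, it takes the solution $(X_i,Y_i)$ of smallest norm of
\begin{equation}\label{syl}
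T_i(X,Y):=(L_iX+YL_i)^u=-\cE_i^u
\end{equation}
and sets $L_{i+1}=(I+Y_i)L_i(I+X_i)$. Put $e_i=\|\cE_i^u\|$, and let $\gamma_i>0$ be any numbers with
\begin{equation}\label{gam}
\|X_i\|^2+\|Y_i\|^2\le\gamma_i^2e_i^2 .
\end{equation}
Since $(X_i,Y_i)=-T_i^\dagger\cE_i^u$, where $\dagger$ denotes the pseudoinverse, one may always take $\gamma_i=\|T_i^\dagger\|_2$. The estimate $e_{i+1}\le\alpha e_i^2$ below is the idea of \cite{Dm20}. We derive it, together with the other conclusions, from a single identity.

\begin{theorem}\label{th4}
Suppose that all the systems \eqref{syl} are solvable. Let
\[
\alpha\ge\sup_i\max\bigl\{\gamma_i,\ \tfrac12\gamma_i^2\|L_i\|\bigr\},\qquad
\beta\ge\sup_i\sqrt2\,\gamma_i\|L_i\|,
\]
and assume that $0<q:=\alpha\eps<1$. Then
\begin{itemize}
\item[\rm(a)] $e_i\le\eps q^{2^{i-1}-1}\to0$;
\item[\rm(b)] $(I+Y_i)\cdots(I+Y_1)$ and $(I+X_1)\cdots(I+X_i)$ converge to nonsingular matrices $U$ and $V$;
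\item[\rm(c)] \eqref{goal} holds with $\|E\|<\eps(1+\beta)/(1-\alpha\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
In the identity
\begin{equation}\label{step}
\cE_{i+1}=\cE_i+(L_iX_i+Y_iL_i)+Y_iL_iX_i
\end{equation}
the second summand has norm at most $\beta e_i$ and the third at most $\alpha e_i^2$, by \eqref{gam}. The unstructured parts of the first two cancel. So $e_{i+1}\le\alpha e_i^2$, and (a) follows by induction.

Next, $\|X_i\|,\|Y_i\|\le\alpha e_i\le q^i<1$. The products in (b) and their inverses therefore have spectral norms at most $c=\prod_{j\ge1}(1-q^j)^{-1}<\infty$, and the $i$th factor changes a product by at most $cq^i$. This proves (b).

Thus $L_i\to UL_1V$, and by (a) the limit has the form $\cC_{P+E}$. Summing \eqref{step} gives
\[
\|E\|\le\eps+(\beta+q)\sum_{i\ge1}e_i<\eps+\frac{(\beta+q)\eps}{1-q}=\frac{(1+\beta)\eps}{1-q}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
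For fixed $P$ and all sufficiently small $\eps>0$, the hypotheses of Theorem \ref{th4} hold with $\gamma_i=\|T_i^\dagger\|_2$ and with $\alpha,\beta$ independent of $\cE$.
\end{corollary}

\begin{proof}
For any pencil $\cE$ with last $k$ rows $\cG$, put $X=\Phi(\cG\Lambda)$ and $Z=\cE-\cC_PX$. By Lemma \ref{lem}, $Z-Z^\flat K$ is structured, that is, $(\cC_PX+[\,0\ \ Z^\flat\,]\cC_P)^u=\cE^u$. So the map in \eqref{syl} is onto at $\cC_P$. Hence it is onto, with bounded pseudoinverse, on a closed ball of some radius $r>0$ about $\cC_P$. Choose $\alpha,\beta$ valid on this ball. If $\alpha\eps<1$ and $\eps(1+\beta)/(1-\alpha\eps)\le r$, then the partial sums of \eqref{step} show by induction that all $L_i$ stay in the ball.
\end{proof}

\begin{remark}[The constants printed in \cite{Dm20}]\label{rem}
Let $\widehat T_i$ be the matrix of the map $(X,Y)\mapsto L_iX+YL_i$, without the projection onto the unstructured part. Put $\kappa_i=\|\widehat T_i\|\|\widehat T_i^\dagger\|$, and let $\mu_i$ be the larger of the norms of the two coefficients of $L_i$. The printed constants are
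\[
\widehat\alpha=\sup_i\frac{\widehat\gamma_i^{\,2}\mu_i}{\sqrt2},\qquad
\widehat\beta=\sup_i\sqrt2\,\widehat\gamma_i\|L_i\|,\qquad\text{where }
\widehat\gamma_i=\frac{\kappa_i}{\sqrt{m+n}\,\|L_i\|},
\]
and the proofs in \cite{Dm20} use \eqref{gam} with $\gamma_i=\widehat\gamma_i$. Whenever the systems are solvable and this estimate is true, Theorem \ref{th4} applies with $\widehat\alpha,\widehat\beta$ and gives Theorems 3.1--3.3 of \cite{Dm20}.

Indeed, $\mu_i\ge\|L_i\|/\sqrt2$ gives $\widehat\alpha\ge\frac12\widehat\gamma_i^{\,2}\|L_i\|$. For a nonzero $a\times b$ matrix $W$, the matrices $WX+YW$ form a space of dimension at least $a+b-1$. Hence $\kappa_i\ge\rank\widehat T_i\ge m+n+1\ge2\sqrt{m+n}$, and so $\frac12\widehat\gamma_i^{\,2}\|L_i\|\ge\widehat\gamma_i$.
\end{remark}

\section{Examples}

The examples test the limits of the statements above and are not used in their proofs.

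\begin{example}[The radius $1/(2d)$ has the right order]
Since $K(1)K(1)^*=\operatorname{tridiag}(-1,2,-1)\otimes I_n$, the smallest singular value of $K(1)$ is $2\sin\frac\pi{2d}$. So there is a matrix $\Delta$ with $\|\Delta\|<\pi/d$ and $\rank(K(1)+\Delta)<k$. Take $\cF=-R_P$ and $\cG=(\lambda+1)\Delta/2$. If $\|P\|$ is small enough, then $\|\cE\|<\pi/(\sqrt2\,d)$. At $\lambda=1$ the pencil $\cC_P+\cE$ has rank less than $k$, while every $\cC_{P+E}$ has rank at least $k$. Thus \eqref{goal} has no solution.
\end{example}

\begin{example}[The printed bound needs a correction]\label{ex2}
Let $P=t\lambda^2+t\lambda+1$ with $t\ge1$, and let $\cE=\diag(0,\eps)$. Algorithm \ref{alg} gives
\[
V=\begin{bmatrix}1&\eps\\0&1\end{bmatrix},\qquad
S=\begin{bmatrix}1&t\eps\\0&1\end{bmatrix},\qquad E=t\eps(\lambda+1).
\]

Now run the iteration, with $t$ fixed and $\eps\to0$. By Corollary \ref{cor} it converges, all $L_i$ lie within $O(\eps)$ of $\cC_P$, and the steps after the first contribute $O(\eps^2)$. The pencil $\cC_PX+Y\cC_P$ equals
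\begin{equation}\label{tang}
\lambda\begin{bmatrix}t(x_{11}+y_{11})&tx_{12}+y_{12}\\x_{21}+ty_{21}&x_{22}+y_{22}\end{bmatrix}
+\begin{bmatrix}*&tx_{12}+x_{22}+y_{11}\\ty_{21}-x_{11}-y_{22}&y_{21}-x_{12}\end{bmatrix}.
\end{equation}
Up to $O(\eps^2)$, the first step is the smallest solution of
\[
y_{12}=-tx_{12},\quad x_{21}=-ty,\quad x_{22}=-y_{22},\quad x_{11}+y_{22}=ty,\quad x_{12}=y+\eps,
\]
where $y=y_{21}$. For fixed $y$ the minimum is attained at $y_{11}=0$ and $x_{11}=2ty/3$, and its squared norm is $(1+t^2)\bigl((y+\eps)^2+y^2\bigr)+\frac23t^2y^2$. Hence $y=-3\eps(1+t^2)/(6+8t^2)$, and
\[
\|E\|\ge t|x_{11}|-O(\eps^2)\ge t^2\eps/4-O(\eps^2).
\]

On the other hand, on the subspace $x_{11}=y_{21}=0$ the entries of \eqref{tang} bound successively $y_{11}$, $x_{21}$, $y_{22}$, $x_{22}$, $tx_{12}$, $y_{12}$, with constants independent of $t$. So, for small $\eps$, the sixth singular value of each $8\times8$ matrix $\widehat T_i$ exceeds a positive absolute constant. Also $\rank\widehat T_i\le6$: if $L_i=\lambda W+W'$, then the kernel contains $(H,-WHW^{-1})$ for every $H$ that commutes with $W^{-1}W'$. Therefore $\widehat\alpha$ stays bounded as $\eps\to0$, and $\widehat\beta\le Ct$ for an absolute constant $C$. The bound $\|E\|<\eps(1+\widehat\beta)/(1-\widehat\alpha\eps)$ of \cite[Theorem 3.2]{Dm20} thus fails for large $t$. The reason is that deleting rows of a rank-deficient matrix can increase the norm of its pseudoinverse, contrary to \cite[Remark 3.1]{Dm20}.
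\end{example}

\begin{example}[Solvability is needed]
Let $P=t\lambda^2$ and $\cE=-\left[\begin{smallmatrix}0\\K\end{smallmatrix}\right]$, so that $L_1=\diag(t\lambda,0)$ and $\eps=\sqrt2$. The right-hand side of \eqref{syl} is orthogonal to the range of $T_1$. If least-squares solutions are allowed, the iteration stays at $L_1$ and $e_i=\sqrt2$ for all $i$. Yet the nonzero singular values of $\widehat T_1$ are $\sqrt2\,t,t,t$, so $\widehat\alpha\eps=5/t<1$ for $t>5$.
\end{example}

\section{Future work}

Our reduction is linear because the block rows $K$ do not depend on $P$. A general block Kronecker pencil also has a zero block to be restored, which leads to a quadratic equation in \cite{DLPV18}. It would be interesting to avoid that equation as well. We also leave open whether $\widehat\alpha\eps<1$ forces $e_i\to0$ when all the systems \eqref{syl} are solvable but \eqref{gam} fails for $\widehat\gamma_i$. Neither Theorem \ref{th4} nor the proof in \cite{Dm20} decides this case.

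\end{document}
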